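\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A short proof of Pinelis's exact Rosenthal-type inequality for $p=3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinelis found the exact upper bound on $\E f(X_1+\dots+X_n)$ when $f$ and $f''$ are nondecreasing and convex and the $X_i$ are independent, with nonpositive means and given bounds on $\sum\E X_i^2$ and $\sum\E(X_i)_+^3$. We prove the bound and its exactness in about a page, from Taylor's formula, Lindeberg's replacement of summands, and Fatou's lemma.
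\end{abstract}

\section{Introduction, summary, and discussion}

Fix a real number $\beta>0$, and write $x_+:=\max(x,0)$. We consider sums $S:=X_1+\dots+X_n$ of independent random variables (r.v.'s) subject to
\begin{equation}\label{eq:conds}
\E X_i\le0\ \text{ for each }i,\qquad \sum\E X_i^2\le1,\qquad \sum\E(X_i)_+^3\le\beta.
\end{equation}
Throughout, $Z$ is a standard normal r.v.

A twice continuously differentiable function $f\colon\R\to\R$ belongs to the class $\F^3$ if both $f$ and $f''$ are convex and nondecreasing. The right derivative $f'''$ of $f''$ is then nonnegative and nondecreasing, so we may put
\[
c:=\frac{f'''(\infty-)}{3!}=\frac16\,\sup_{s\in\R}f'''(s)\in[0,\infty].
\]

\begin{remark*}
Each $f\in\F^3$ lies above its tangent line at $0$. So, for integrable r.v.'s $U$ and $V$, the expectation $\E f(U+V)$ is defined in $(-\infty,\infty]$. If $U$ and $V$ are independent, Fubini's theorem lets us compute it by first fixing the value of $U$.
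\end{remark*}

Our purpose is to give a direct proof of the following result.

\begin{theorem}[Pinelis {\cite[Theorem~1]{pin13}}]\label{th:main}
Let $f\in\F^3$. If $X_1,\dots,X_n$ are independent and satisfy \eqref{eq:conds}, then
\begin{equation}\label{eq:main}
\E f(S)\le\E f(Z)+c\beta.
\end{equation}
The right-hand side, whether finite or not, is the supremum of $\E f(S)$ over all $n$ and all such $X_1,\dots,X_n$.
\end{theorem}

As noted in \cite{pin13}, the choice $f=(\,\cdot-x)_+^3$ gives
\[
\E(S-x)_+^3\le\E(Z-x)_+^3+\beta\qquad(x\in\R),
\]
which is a one-sided form of Rosenthal's inequality \cite{rosenthal} for the exponent $3$.

The proof in \cite{pin13}, the only earlier proof of the full theorem known to us, truncates the $X_i$ at a level $y$. It then compares their sum with a Gaussian--Poisson convolution and lets $y\to\infty$. The comparison and its exactness are quoted from \cite[Theorem~2.1 and Proposition~2.3]{pin-hoeff}, and they carry the difficulty: they rest on a long chain of lemmas in that paper. The proof below needs no such comparison, no truncation, and no Poisson distribution. It does not use the central limit theorem either.

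Instead, we replace the summands by Gaussian ones, one at a time, following Lindeberg \cite{lindeberg}. The usual estimate for one replacement costs a multiple of $\E|X_i|^3+\E|Y_i|^3$, where $Y_i$ is the Gaussian substitute. For $f\in\F^3$ it is better to keep the signs of the two Taylor remainders. Since $f''$ is nondecreasing, negative values of $X_i$ cost nothing. Since $f''$ is convex, $Y_i$ costs nothing. What is left is $c\,\E(X_i)_+^3$.

The ingredients are classical. Convexity of $f''$ has been used to compare moments of sums since Whittle \cite{whittle}, and in exact Rosenthal-type inequalities by Utev \cite{utev} and Figiel et al.\ \cite{figiel}. Borisov combined it with the integral form of Taylor's formula to prove a related moment inequality; see \cite[Appendix~A]{ruzankin}. The shape of our nearly extremal sums, a Gaussian part plus a rare large jump, is taken from \cite{pin13}; see also \cite[Proposition~1.6]{pin15}. We use a single Bernoulli jump, and one application of Fatou's lemma covers both finite and infinite $c$.

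Several neighboring results concern centered summands and absolute moments. When the total variance is $1$, Tyurin \cite{tyurin} used zero biasing to bound $|\E f(S)-\E f(Z)|$ by $\frac16\sum\E|X_i|^3$ for $1$-Lipschitz $f''$. Mattner and Shevtsova \cite{mattner} obtained an optimal analogue with a Rademacher sum in place of $Z$. The exact bounds on $\E|S|^p$ in terms of $\sum\E X_i^2$ and $\sum\E|X_i|^p$ are due to Pinelis \cite{pin15} for $2<p\le3$ and $p\ge5$, to Ivanisvili for $3\le p\le4$, and to Chen et al.\ \cite{chen} for $4<p<5$. (We know Ivanisvili's work only from the account in \cite{chen}, and so have not compared its method with ours.) These statements do not contain Theorem~\ref{th:main}, in which the negative parts of the $X_i$ need not even have finite third moments.

Only three moments of the Gaussian substitutes enter our argument, which therefore also yields

\begin{corollary}\label{cor}
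Let $f\in\F^3$ have $c<\infty$, and let $X_1,\dots,X_n$ be independent and satisfy \eqref{eq:conds}. If $Y_1,\dots,Y_n$ are independent r.v.'s with $\E|Y_i|^3<\infty$, $\E Y_i=\E Y_i^3=0$, and $\E Y_i^2\ge\E X_i^2$ for each $i$, then
\begin{equation}\label{eq:general}
\E f(S)\le\E f(Y_1+\dots+Y_n)+c\sum\E(X_i)_+^3.
\end{equation}
\end{corollary}

For instance, $Y_i$ may take the values $\pm(\E X_i^2)^{1/2}$ with equal probabilities.

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For real $s$ and $x$, Taylor's formula gives
\begin{align*}
R(s,x)&:=f(s+x)-f(s)-f'(s)x-\tfrac12f''(s)x^2\\
&\phantom{:}=x^2\int_0^1(1-t)\big[f''(s+tx)-f''(s)\big]\,dt.
\end{align*}
The bracket is at least $f'''(s)\,tx$, because $f''$ is convex. If $c<\infty$, it is at most $6c\,tx_+$, because $f''$ is nondecreasing with slope at most $6c$. Since $\int_0^1t(1-t)\,dt=\frac16$, we obtain
\begin{equation}\label{eq:taylor}
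\tfrac16f'''(s)\,x^3\le R(s,x)\le c\,x_+^3,
\end{equation}
where the upper estimate is asserted only for $c<\infty$.

\medskip\noindent\emph{The bound.}
We may assume that $c<\infty$. Choose $\sigma_i^2\ge\E X_i^2$ with $\sum\sigma_i^2=1$. Let $Y_i\sim N(0,\sigma_i^2)$ be independent of one another and of $X_1,\dots,X_n$. For every real $s$,
\begin{equation}\label{eq:step}
\E f(s+X_i)-c\,\E(X_i)_+^3\ \le\ f(s)+\tfrac12f''(s)\sigma_i^2\ \le\ \E f(s+Y_i).
\end{equation}
The first inequality is the upper estimate in \eqref{eq:taylor} at $x=X_i$, together with $f'(s)\ge0\ge\E X_i$ and $f''(s)\ge0$. The second is the lower estimate at $x=Y_i$, together with $\E Y_i=\E Y_i^3=0$.

Put $S_i:=X_1+\dots+X_i+Y_{i+1}+\dots+Y_n$ for $0\le i\le n$. The r.v.\ $S_i-X_i=S_{i-1}-Y_i$ is independent of $(X_i,Y_i)$. Integrating \eqref{eq:step} in $s$ against its distribution gives
\[
\E f(S_i)\le\E f(S_{i-1})+c\,\E(X_i)_+^3\qquad(1\le i\le n).
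\]
As $S_n=S$ and $S_0$ is standard normal, these $n$ inequalities yield \eqref{eq:main}.

\medskip\noindent\emph{Exactness.}
Now allow any $c\in[0,\infty]$. Put
\[
y:=\beta n,\qquad q:=(\beta-n^{-1/2})/y^3,
\]
with $n$ so large that $0<q<1$. Take independent r.v.'s
\[
X_1,\dots,X_{n-1}\sim N(0,1/n),\qquad X_n:=y(B-q),
\]
where $\P(B=1)=q=1-\P(B=0)$. They satisfy \eqref{eq:conds}: their means are zero and, since $\E Z_+^3=\sqrt{2/\pi}<1$,
\[
\sum\E X_i^2\le1-\frac1n+qy^2\le1,\qquad \sum\E(X_i)_+^3\le n^{-1/2}+qy^3=\beta.
\]

Let $g(x):=f(x)-f(0)-f'(0)x$, so that $g\ge0$. The lower estimate in \eqref{eq:taylor} shows that $\liminf_{x\to\infty}g(x)/x^3\ge f'''(s)/6$ for every $s$. Hence
\begin{equation}\label{eq:growth}
\liminf_{x\to\infty}g(x)/x^3\ge c.
\end{equation}
With $T_n:=\sqrt{1-1/n}\,Z-qy$, conditioning on $B$ gives
\[
\E g(S)=\E\big[(1-q)\,g(T_n)+q\,g(T_n+y)\big].
\]
As $n\to\infty$, we have $y\to\infty$, $qy^3\to\beta$, $q\to0$, and $T_n\to Z$ pointwise. By \eqref{eq:growth}, the lower limit of the nonnegative expression in brackets is at least $g(Z)+c\beta$. So, by Fatou's lemma,
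\[
\liminf_{n\to\infty}\E g(S)\ge\E g(Z)+c\beta.
\]
Since $\E S=\E Z=0$, adding $f(0)$ to both sides gives the same inequality for $f$. Thus the supremum of $\E f(S)$ is at least $\E f(Z)+c\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We may take $(Y_1,\dots,Y_n)$ independent of $(X_1,\dots,X_n)$. The derivation of \eqref{eq:step} remains valid with $\sigma_i^2:=\E Y_i^2$, and the same $n$ replacements give \eqref{eq:general}.
\end{proof}

\end{document}
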